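# STABLE CONVERSE FENCHEL DUALITY FOR VECTOR OPTIMIZATION PROBLEMS IN LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. Grad's converse duality theorem for the convex vector problem $\text{v-min}_{x\in X}(f+g\circ A)(x)$ requires a regularity condition and a closed upper image. We replace both hypotheses by a condition on one scalarized problem: the max formula for its dual value function, together with the closedness of linear images of its solution sets. This condition is necessary and sufficient for converse duality under all linear perturbations, provided that the image space has dimension at least two, the ordering cone has a weakly compact base, and $f$ and $g$ each satisfy a continuity-type assumption that is automatic in finite dimensions. Neither of the last two restrictions can be omitted, and the condition becomes strictly stronger with each additional objective. For arbitrary closed pointed cones we give sufficient conditions. In particular, convex polynomial problems in finitely many variables need neither hypothesis.

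*2020 Mathematics Subject Classification.* 49N15, 90C25, 90C29.

*Key words and phrases.* conjugate functions, Fenchel duality, vector optimization, converse duality, max formula.

## 1. Introduction

A converse duality theorem says that every efficient value of a dual vector problem is taken by a solution of the primal one. It is therefore an existence theorem, and it is more delicate than strong duality. Strong duality follows from the corresponding statement for one linear scalarization. For converse duality it is not enough to solve the scalarized problem, because a prescribed vector value has to be reached.

Vector duals of Fenchel type go back to Breckner and Kolumbán [6]. For
$$(P)\qquad \underset{x\in X}{\text{v-min}}\ (f+g\circ A)(x),$$
with cone-convex $f,g$ and continuous linear $A$, A. Grad [10, Theorem 4] proved converse duality under two hypotheses. The first is a regularity condition which removes the duality gap of every scalarization. The second is the closedness of the upper image, that is, of the image set plus the ordering cone. Hypotheses of the same two kinds appear in Jahn's Lagrangian theory [11], [12], where all scalarized problems are assumed normal, and in the perturbational theory of Boţ, S.-M. Grad and Wanka [4, Chapter 4]. For linear problems in finite dimensions neither has to be assumed [5].

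Necessary and sufficient conditions are known for scalar Fenchel duality and its converse [15]. They are also known for strong vector duality, in the sense of weak efficiency, under linear perturbations [8]. We know of no such characterization for converse vector duality.

Our main result, Theorem 10, provides one. Suppose that the image space $V$ has dimension at least two, that the cone has a weakly compact base, and that $f,g$ are admissible (Definition 3). Then converse duality holds for all linear perturbations of $(P)$ if and only if, for one strictly positive weight and wherever the scalar dual is solvable:

- the dual value function satisfies the max formula, and
- the solution set has closed images under all continuous linear maps into a closed hyperplane of $V$.

No regularity condition linking $f$, $g$ and $A$ is assumed, and the upper image need not be closed. The theorem covers all convex problems in finite-dimensional spaces with at least two objectives and a closed pointed cone.

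Section 2 fixes the notation. Section 3 treats a single problem and a general cone. It recovers [10, Theorem 4] and gives sufficient conditions that use neither of its hypotheses. Section 4 contains the main theorem and shows that, among closed cones in Banach spaces, its assumption on the cone is necessary. Section 5 shows that the new condition can hold when both old hypotheses fail, that admissibility cannot be omitted, and that each number of objectives gives a different condition. The strong duality theorem of [10] is left unchanged.

## 2. Preliminaries

Throughout, $X,Y,V$ are real separated locally convex spaces, and $L(X,V)$ is the space of continuous linear operators from $X$ to $V$. We abbreviate $\langle\lambda,v\rangle$ to $\lambda v$ for $\lambda\in V^*$. The order $\le_K$ is given by a pointed convex cone $K\ne\{0\}$ in $V$. Its dual cone is $K^+$. The set of *weights*
$$K^{+0}=\{\lambda\in V^*:\lambda k>0\text{ for all }k\in K\setminus\{0\}\}$$
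is assumed nonempty.

A function $f:X\to V\cup\{\infty\}$ is *$K$-convex* if its domain is convex and it satisfies Jensen's inequality for $\le_K$ there. For $\mu\in K^+$, the function $\mu f$ is set equal to $+\infty$ outside $\operatorname{dom}f$, and $(\mu f)^*$ is its conjugate. We call $f$ *star-$K$ lower semicontinuous* if every $\mu f$ is lower semicontinuous. Continuity at a point includes finiteness near that point.

The support function of $S\subseteq X$ is $\sigma_S$, with $\sigma_\emptyset=-\infty$. For a convex set $U$, the notation $0\in\operatorname{sqri}U$ means that $\operatorname{cone}U$ is a closed linear subspace.

We use the following known results. For (F1)–(F3) see [17].

**(F1)** (Sandwich theorem) Let a proper convex function $h$ be continuous at a point of a convex set $Z$, with $h\ge\alpha$ on $Z$. Then some continuous affine function $a\le h$ satisfies $a\ge\alpha$ on $Z$.

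**(F2)** (Dieudonné) Let $C_1,C_2$ be nonempty closed convex sets, with $C_1$ locally compact. If the recession cones of $C_1$ and $-C_2$ meet only at $0$, then $C_1+C_2$ is closed.

**(F3)** (Robinson–Ursescu) Let $\mathcal R$ be a multifunction between Fréchet spaces with closed convex graph and absorbing range, and let $0\in\mathcal R(x_0)$. Then $\mathcal R$ maps neighbourhoods of $x_0$ onto neighbourhoods of $0$.

**(F4)** (Minimax theorem [9]) If $\mathcal C$ is a nonempty convex set of affine functions on a polytope $\Pi$, then $\sup_{a\in\mathcal C}\min_\Pi a=\min_\Pi\sup_{a\in\mathcal C}a$.

**(F5)** ([2]) A convex polynomial that is bounded below on a nonempty set given by finitely many convex polynomial inequalities attains its infimum there.

**(F6)** (James [13]) A nonempty closed bounded convex set in a Banach space is weakly compact if every continuous linear functional attains its infimum on it.

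## 3. Fenchel-Type Converse Vector Duality

Let $f:X\to V\cup\{\infty\}$ and $g:Y\to V\cup\{\infty\}$ be $K$-convex, and let $A\in L(X,Y)$. Put $F=f+g\circ A$ and assume $\operatorname{dom}F\neq\emptyset$. The upper image is $M=F(\operatorname{dom}F)+K$. For $T\in L(X,V)$ consider
$$(P_T)\qquad \underset{x\in X}{\text{v-min}}\ (F-T)(x).$$
A point is *properly efficient* for $(P_T)$ if it minimizes $\lambda(F-T)$ for some weight $\lambda$. The dual from [10], written for $f-T$ and $g$, is
$$(D_T)\qquad \text{v-max}\ \big\{v:\ (\lambda,y^*,v)\in K^{+0}\times Y^*\times V,\ \ \lambda v\le-(\lambda f)^*(T^*\lambda-A^*y^*)-(\lambda g)^*(y^*)\big\}.$$
A feasible triple with value $v$ is *efficient* if no feasible triple has its value in $v+(K\setminus\{0\})$. We omit the index when $T=0$.

**Definition 1.** *Converse duality holds for $(P_T)$ at the weight $\lambda$ if, for each efficient solution $(\lambda,y^*,v)$ to $(D_T)$, some properly efficient solution $x$ to $(P_T)$ satisfies $(F-T)(x)=v$. It holds for $(P_T)$ if it holds at every weight. It is stable if it holds for $(P_T)$ for every $T\in L(X,V)$.*

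For $\mu\in K^+$ define the dual value function
$$\theta_\mu(x^*)=\inf_{y^*\in Y^*}\big\{(\mu f)^*(x^*-A^*y^*)+(\mu g)^*(y^*)\big\}.$$
With $\Omega=\operatorname{dom}f\times\operatorname{dom}g$, this reads
$$\theta_\mu(x^*)=\inf_{y^*}\ \sup_{(x,z)\in\Omega}\big\{\langle x^*,x\rangle+\langle y^*,z-Ax\rangle-\mu(f(x)+g(z))\big\}.\tag{1}$$
Hence $\theta$ is subadditive and positively homogeneous in the pair $(\mu,x^*)$, and
$$\theta_\mu(x^*)\ge\langle x^*,x\rangle-\mu F(x)\qquad(x\in\operatorname{dom}F).\tag{2}$$

We call $x^*$ *exact* for a weight $\lambda$ if the infimum defining $\theta_\lambda(x^*)$ is finite and attained. Let $S_\lambda(x^*)$ be the set of $x\in\operatorname{dom}F$ giving equality in (2) for $\mu=\lambda$. It is the solution set of the scalarized problem when there is no duality gap, and it is empty otherwise.

*The set $S_\lambda(x^*)$ is convex and $F$ is affine on it.* Indeed, for two of its points, the defect in Jensen's inequality is some $k\in K$. By (2) we have $\lambda k\le0$, so $k=0$.

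When $T^*\lambda$ is exact for $\lambda$, put
$$E_T(\lambda)=\{v\in V:\ \mu v+\theta_\mu(T^*\mu)\ge0\text{ for all }\mu\in K^{+0},\text{ with equality for }\mu=\lambda\}.$$

**Lemma 1.** *If $T^*\lambda$ is not exact for $\lambda$, then $(D_T)$ has no efficient solution with weight $\lambda$. Otherwise the values of such solutions form the set $E_T(\lambda)$, and converse duality holds for $(P_T)$ at $\lambda$ if and only if*
$$E_T(\lambda)=(F-T)(S_\lambda(T^*\lambda)).$$
*The inclusion $\supseteq$ always holds.*

*Proof.* Let $(\lambda,y^*,v)$ be feasible, so that $\lambda v+\theta_\lambda(T^*\lambda)\le0$.

Suppose $\mu v+\theta_\mu(T^*\mu)<0$ for some weight $\mu$. Then $v+\varepsilon k$ is a feasible value for $k\in K\setminus\{0\}$ and small $\varepsilon>0$, so the triple is not efficient. Conversely, a feasible triple $(\mu,q,v')$ with $v'-v\in K\setminus\{0\}$ gives $\mu v<\mu v'\le-\theta_\mu(T^*\mu)$. Thus efficiency is equivalent to the inequalities defining $E_T(\lambda)$. For $\mu=\lambda$ they force equality, and they force $y^*$ to attain the infimum. This proves the description of the efficient values.

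By (2), every $x\in S_\lambda(T^*\lambda)$ is properly efficient and has its value in $E_T(\lambda)$. If $(F-T)(x)\in E_T(\lambda)$, the equality for $\mu=\lambda$ says that $x\in S_\lambda(T^*\lambda)$. $\square$

For a nonempty convex set $Z\subseteq\operatorname{dom}F$, the set $F(Z)+K$ is convex. By separation,
$$v\in\operatorname{cl}(F(Z)+K)\iff \mu v\ge\inf_Z\mu F\ \text{ for all }\mu\in K^+.\tag{3}$$
Write $p(\mu)=\inf_X\mu F$. The next statement refines the separation argument of [10] and [11].

**Theorem 2** (Converse Duality without Gaps). *Let $0$ be exact for $\lambda$. Assume that for each $\mu\in K^+$ there is $t>0$ with $p(\lambda+t\mu)=-\theta_{\lambda+t\mu}(0)$. Then*
$$E_0(\lambda)=\{v\in\operatorname{cl}M:\lambda v=p(\lambda)\}.$$
*Converse duality holds for $(P)$ at $\lambda$ if and only if this set is contained in $M$.*

*Proof.* The choice $\mu=0$ gives $p(\lambda)=-\theta_\lambda(0)$. The inclusion $\supseteq$ follows from (2) and (3). If $v\in E_0(\lambda)$, then
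$$(\lambda+t\mu)v\ge p(\lambda+t\mu)\ge p(\lambda)+tp(\mu).$$
So $\mu v\ge p(\mu)$ for all $\mu\in K^+$, and (3) gives $v\in\operatorname{cl}M$. Finally, $v=F(x)+k$ with $k\in K$ and $\lambda v=p(\lambda)$ forces $k=0$. $\square$

The regularity conditions of [10] remove the gap at every weight, so Theorem 2 contains [10, Theorem 4]. It still involves the upper image and many weights. We now turn to conditions on a single scalarization.

Let $x^*$ be exact for $\lambda$, and put $S=S_\lambda(x^*)$. The directional derivative of the convex function $\theta_\lambda$ is
$$\theta'_\lambda(x^*;u)=\lim_{t\downarrow0}\frac{\theta_\lambda(x^*+tu)-\theta_\lambda(x^*)}{t}\in[-\infty,+\infty].$$
By (2), it is at least $\sigma_S(u)$.

**Definition 2.** *The max formula holds at $(\lambda,x^*)$ if*
$$(MF)\qquad\theta'_\lambda(x^*;u)=\sigma_S(u)\quad\text{for all }u\in X^*.$$
*For a separated locally convex space $W\neq\{0\}$, condition $(C_W)$ holds at $(\lambda,x^*)$ if $(MF)$ holds and $R(S)$ is closed for every $R\in L(X,W)$.*

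Taking $u=0$ shows that $(MF)$ implies $S\ne\emptyset$. Both conditions involve only $\lambda f$, $\lambda g$ and $A$.

To put them in primal form, fix $y^*$ attaining $\theta_\lambda(x^*)$. Define on $\Omega$ the convex function
$$\psi(x,z)=\lambda(f(x)+g(z))-\langle x^*,x\rangle-\langle y^*,z-Ax\rangle+\theta_\lambda(x^*)\ge0.$$
Then $S=\{x\in\operatorname{dom}F:\psi(x,Ax)=0\}$. By (1),
$$\omega(u):=\theta_\lambda(x^*+u)-\theta_\lambda(x^*)=\inf_{q\in Y^*}\sup_\Omega\{\langle u,x\rangle+\langle q,z-Ax\rangle-\psi(x,z)\}.\tag{4}$$
A net $(x_i,z_i)$ in $\Omega$ is *minimizing* if $z_i-Ax_i\to0$ and $\psi(x_i,z_i)\to0$. For $R\in L(X,W)$ put
$$\Gamma(R)=\{r\in W:\langle\nu,r\rangle\le\theta'_\lambda(x^*;R^*\nu)\text{ for all }\nu\in W^*\}.$$

**Lemma 3.** *In this setting the following statements hold.*

a) *$\Gamma(R)$ is the set of limits of $Rx_i$ along minimizing nets. Sequences suffice if $Y$ and $W$ are metrizable.*

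b) *If $(MF)$ fails, there are $u\in X^*$ and $r\in\mathbb R\setminus u(S)$ such that $sr\le\theta'_\lambda(x^*;su)$ for all $s\in\mathbb R$.*

c) *$(C_W)$ holds if and only if $\Gamma(R)=R(S)$ for all $R\in L(X,W)$.*

*Proof.* a) If $r$ is such a limit, (4) gives $\langle t\nu,r\rangle\le\omega(tR^*\nu)$ for all $\nu$ and all $t>0$. Hence $r\in\Gamma(R)$.

If $r$ is not such a limit, then $(r,0,0)$ lies outside the closure of the convex set
$$\{(Rx,z-Ax,s):(x,z)\in\Omega,\ s\ge\psi(x,z)\}.$$
Separation gives $\nu$, $q$ and $\tau\ge0$ with
$$\sup_\Omega\{\langle\nu,Rx\rangle+\langle q,z-Ax\rangle-\tau\psi(x,z)\}<\langle\nu,r\rangle.$$
Since $\psi\ge0$, we may increase $\tau$ and assume $\tau>0$. Then $\theta'_\lambda(x^*;R^*\nu)\le\tau\omega(R^*\nu/\tau)<\langle\nu,r\rangle$, so $r\notin\Gamma(R)$.

b) If $S=\emptyset$, take $u=0$ and $r=0$. Otherwise choose $u$ and $r$ with $\sigma_S(u)<r<\theta'_\lambda(x^*;u)$. Then also $\theta'_\lambda(x^*;-u)\ge\sigma_S(-u)\ge-\sigma_S(u)>-r$.

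c) Under $(MF)$ we have $\Gamma(R)=\operatorname{cl}R(S)$. If $(MF)$ fails, take $u,r$ from b) and $w\in W\setminus\{0\}$. The operator $R=\langle u,\cdot\rangle w$ satisfies $rw\in\Gamma(R)\setminus R(S)$. $\square$

Thus $(C_W)$ excludes a certain kind of asymptote. The link between asymptotes and non-closed projections of convex sets is due to Klee [14].

**Theorem 4** (Converse Duality under the Max Formula). *Let $K$ be closed, let $0$ be exact for $\lambda$, and let $(MF)$ hold at $(\lambda,0)$. Put $S=S_\lambda(0)$ and assume one of the following.*

a) *$f$ and $g$ are restrictions of $K$-convex functions $f_0$ and $g_0$ that are continuous at $\bar x$ and $A\bar x$, respectively, for some $\bar x\in S$. Moreover, $F(S)+K$ is closed.*

b) *$f$ and $g$ are star-$K$ lower semicontinuous, and $S=C+L$ with $C$ weakly compact and convex and $L$ a linear subspace. Moreover, $L$ or $V$ is finite-dimensional.*

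*Then converse duality holds for $(P)$ at $\lambda$.*

*Proof.* Let $v\in E_0(\lambda)$, let $\mu\in K^+$, and let $\alpha<\inf_S\mu F$ be real. Put $h(x,z)=(\mu f)(x)+(\mu g)(z)$. For $Z\subseteq X$ write $\hat Z=\{(x,Ax):x\in Z\}$. We claim that some continuous affine function $a\le h$ satisfies $a\ge\alpha$ on $\hat S$.

In case a), apply (F1) to $(\mu f_0)(x)+(\mu g_0)(z)$.

In case b), $h$ is affine and bounded below on $\hat S=\hat C+\hat L$, hence constant along $\hat L$ there. So the closed convex set $\operatorname{epi}h$ is invariant under translation by $\hat L\times\{0\}$. Separate it strictly from the weakly compact convex set $\hat C\times\{\alpha\}$. The separating functional vanishes on $\hat L\times\{0\}$. The hyperplane is not vertical, because $\hat C\subseteq\operatorname{dom}h$. It is the graph of the required function.

Write $a(x,z)=\langle u,x\rangle+\langle q,z-Ax\rangle-\beta$. Then $\inf_Su\ge\alpha+\beta$, and $\theta_\mu(u)\le\beta$ by (1). For $t>0$, subadditivity gives
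$$0\le(\lambda+t\mu)v+\theta_{\lambda+t\mu}(0)\le t\mu v+\theta_\lambda(-tu)-\theta_\lambda(0)+t\beta.$$
Divide by $t$ and let $t\downarrow0$. By $(MF)$ we get $\mu v\ge\inf_Su-\beta\ge\alpha$. Now (3) yields $v\in\operatorname{cl}(F(S)+K)$.

The set $F(S)+K$ is closed in case b) as well. Since $F$ is affine on $S$ and $\lambda F$ is constant there, $F(c+l)=F(c)+Bl$ for $c\in C$ and $l\in L$, with a linear map $B:L\to\ker\lambda$. By (F2), the cone $K'=B(L)+K$ is closed. Suppose $F(c_i)+k_i\to w$ with $c_i\in C$ and $k_i\in K'$. Pass to a subnet with $c_i\to c$ weakly. For $\mu\in(K')^+\subseteq K^+$, weak lower semicontinuity gives $\mu F(c)\le\mu w$. Hence $w\in F(c)+K'$.

In both cases, therefore, $v=F(x)+k$ with $x\in S$ and $k\in K$. Applying $\lambda$ gives $k=0$. $\square$

Any sufficient condition stated in terms of one scalarization must imply $(MF)$, as the next result shows.

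**Proposition 5.** *Let $\dim V\ge2$, let $0$ be exact for $\lambda$, and let $(MF)$ fail at $(\lambda,0)$. Then there are $K$-convex $\tilde f,\tilde g$ with $\lambda\tilde f=\lambda f$ and $\lambda\tilde g=\lambda g$ for which converse duality fails at $\lambda$.*

*Proof.* Take $u,r$ from Lemma 3 b). Choose $e\in K$ with $\lambda e=1$, and $b\in\ker\lambda\setminus\{0\}$. Put
$$\tilde f=(\lambda f)e+\langle u,\cdot\rangle b,\qquad\tilde g=(\lambda g)e,\qquad v=rb-\theta_\lambda(0)e.$$
For a weight $\mu$ with $\mu e=1$, the new dual value function satisfies
$$\tilde\theta_\mu(0)=\theta_\lambda(-(\mu b)u)\ge\theta_\lambda(0)-(\mu b)r=-\mu v,$$
with equality for $\mu=\lambda$. By Lemma 1, $v$ is an efficient dual value with weight $\lambda$. A primal point with value $v$ would lie in $S_\lambda(0)$ and satisfy $\langle u,x\rangle=r$, which is impossible. $\square$

The first application uses the condition of Attouch and Brézis [1] on the dual side.

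**Corollary 6.** *Let $K$ be closed, $X$ a reflexive Banach space, $Y$ a Banach space, and $f,g$ star-$K$ lower semicontinuous. Suppose that a weight $\lambda$ satisfies*
$$0\in\operatorname{sqri}\big(\operatorname{dom}(\lambda f)^*+A^*(\operatorname{dom}(\lambda g)^*)\big).$$
*If $V$ is finite-dimensional, or the conic hull $N$ of this set has finite codimension, then converse duality holds for $(P)$ at $\lambda$.*

*Proof.* We may assume that $0$ is exact. The displayed set is $\operatorname{dom}\theta_\lambda$. Apply (F3) to the multifunction
$$(y^*,s)\mapsto\{x^*\in N:(\lambda f)^*(x^*-A^*y^*)+(\lambda g)^*(y^*)\le s\}.$$
It shows that $\theta_\lambda|_N$ is bounded above near $0$, hence continuous at $0$. Its subdifferential at $0$ is therefore nonempty and bounded, and its directional derivative is the support function of that subdifferential.

The Fenchel–Moreau theorem gives $\theta_\lambda^*=\lambda F$, so $S:=S_\lambda(0)=\partial\theta_\lambda(0)$. Thus $S$ consists of all extensions to $X^*$ of the elements of $\partial(\theta_\lambda|_N)(0)$. Consequently $S=C+N^\perp$, where $C$ is the intersection of $S$ with a large closed ball. The max formula holds for $u\in N$, and for $u\notin N$ both of its sides are $+\infty$. Theorem 4 b) applies. $\square$

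The second application extends the linear case treated in [5]. The space $V$ is still arbitrary.

**Corollary 7.** *Let $K$ be closed and $X,Y$ finite-dimensional. Let $f,g$ be restrictions of $K$-convex polynomial maps to sets given by finitely many convex polynomial inequalities. Then converse duality is stable.*

*Proof.* Replacing $f$ by $f-T$, we may take $T=0$. Let $0$ be exact for $\lambda$, let $R\in L(X,\mathbb R^k)$, and let $r\in\Gamma(R)$. Minimize $s$ subject to
$$(x,z)\in\Omega,\qquad\psi(x,z)\le s,\qquad\|z-Ax\|_\infty\le s,\qquad\|Rx-r\|_\infty\le s.$$
The infimum is $0$ by Lemma 3 a), and it is attained by (F5). Hence $r\in R(S)$, where $S=S_\lambda(0)$. By Lemma 3 c), $(C_{\mathbb R^k})$ holds for all $k$.

In particular, the affine image $F(S)$ is closed and finite-dimensional. Its recession cone lies in $\ker\lambda$, so $F(S)+K$ is closed by (F2). Theorem 4 a) applies. $\square$

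## 4. The case when $K$ has a weakly compact base

Up to and including Theorem 10, we assume that $K$ is generated by a weakly compact convex set not containing $0$. Then $K$ is closed, and each weight $\lambda$ has a positive minimum on that set. This has two consequences:

- the sets $\{k\in K:\lambda k\le c\}$ are weakly compact;
- for each $\nu\in V^*$ there is $c>0$ with $|\nu k|\le c\lambda k$ for all $k\in K$.

**Definition 3.** *The function $f$ is admissible if one of the following holds.*

(A1) *$\operatorname{dom}f$ is finite-dimensional.*

(A2) *$f$ is a restriction of a $K$-convex function $f_0$ that is continuous at some point of $\operatorname{dom}f$.*

(A3) *$V$ is finite-dimensional, $X$ is a Fréchet space, $f$ is star-$K$ lower semicontinuous, and the affine hull of $\operatorname{dom}f$ is closed.*

The same definition applies to $g$. Note that (A2) allows a continuous objective on an arbitrary convex constraint set.

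The next lemma is a variant of the lifting of scalar subgradients to operator subgradients studied by Zowe [18] and Borwein [3]. We prove it because our minorants need not touch the graph.

**Lemma 8.** *Let $f$ be admissible, $\lambda$ a weight, and $a\le\lambda f$ a continuous affine function. Then there is a continuous affine map $b:X\to V$ with $\lambda b=a$ and $b\le_Kf$ on $\operatorname{dom}f$.*

*Proof.* Fix $e\in K$ with $\lambda e=1$. Replacing $f$ by $f-ae$, we assume $a=0$.

*Step 1: an affine map, possibly discontinuous.* This step does not use admissibility. Let $\Pi\subseteq\operatorname{dom}f$ be a polytope, and let $\mathcal A$ be the convex set of affine maps $b$ with $b\le_Kf$ on $\Pi$.

The restriction of $\lambda f$ to $\Pi$ is differentiable at a dense set of points $x\in\operatorname{ri}\Pi$ [16, Theorem 25.5]. Fix such a point. For $\mu\in K^+$, choose $c$ with $c\lambda-\mu\in K^+$. The directional derivatives at $x$ of $\mu f$ and $(c\lambda-\mu)f$, in directions parallel to $\Pi$, are sublinear and have a linear sum. Hence both are linear.

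The quotients $(f(x+th)-f(x))/t$ decrease as $t\downarrow0$, and their images under $\lambda$ are bounded below. So they eventually lie in a weakly compact set. A weak cluster point $Jh$ satisfies $\mu Jh=(\mu f)'(x;h)$ for all $\mu\in K^+$. Since $K$ is closed and pointed, $J$ is linear and $f(x)+J(\cdot-x)\in\mathcal A$.

The finite convex function $\sup_{b\in\mathcal A}\lambda b$ therefore equals $\lambda f\ge0$ on a dense subset of $\operatorname{ri}\Pi$. It is nonnegative on $\operatorname{ri}\Pi$ by continuity, and on $\Pi$ by convexity. By (F4), for each $\varepsilon\in(0,1]$ there is $b\in\mathcal A$ with $\lambda b\ge-\varepsilon$ on $\Pi$. Define $b_{\Pi,\varepsilon}=b-(\lambda b+\varepsilon)e$ on $\Pi$, and $b_{\Pi,\varepsilon}=f$ elsewhere on $\operatorname{dom}f$. Then
$$f(x)-b_{\Pi,\varepsilon}(x)\in\{k\in K:\lambda k\le\lambda f(x)+1\}\qquad(x\in\operatorname{dom}f).$$
By Tychonoff's theorem, this net has a pointwise weak cluster point $b$ as $\Pi$ increases and $\varepsilon\downarrow0$. The map $b$ is affine, $b\le_Kf$, and $\lambda b=0$. Extend it affinely to the affine hull of $\operatorname{dom}f$.

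*Step 2: continuity.* Under (A1), compose $b$ with a continuous affine projection onto that hull.

Under (A2), (F1) gives a continuous affine function $a_0\le\lambda f_0$ with $a_0\ge0$ on $\operatorname{dom}f$. Step 1, applied to $f_0-a_0e$, gives an affine map $b:X\to\ker\lambda$ with $b\le_Kf_0-a_0e$. In particular $b\le_Kf$ on $\operatorname{dom}f$. Near the continuity point, $f_0-a_0e-b$ takes values in a fixed weakly compact, hence bounded, set. So every continuous seminorm of $b$ is bounded on some neighbourhood of that point, and $b$ is continuous.

Under (A3), translate so that $0\in\operatorname{dom}f$. The linear hull $X_0$ of $\operatorname{dom}f$ is then a Fréchet space. For $\mu,c$ as in Step 1,
$$|\mu b|\le\rho:=\max\{\mu f,(c\lambda-\mu)f\}.$$
The set $U=\{\rho\le\rho(0)+1\}$ is closed and convex, and it contains a positive multiple of each point of $\operatorname{dom}f$. Hence $U-U$ is absorbing in $X_0$. By (F3), applied to $(x,x')\mapsto x-x'$ on $U\times U$, it is a neighbourhood of $0$ in $X_0$. Thus each $\mu b$ is continuous on $X_0$. As $\ker\lambda$ is finite-dimensional, $b$ is continuous, and the Hahn–Banach theorem extends it to a continuous affine map $X\to\ker\lambda$. $\square$

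The following lemma expresses the efficient dual values through one scalar problem and one linear operator.

**Lemma 9.** *Let $f,g$ be admissible and let $x^*$ be exact for $\lambda$. Put $S=S_\lambda(x^*)$. There are $B\in L(X,V)$ with $B^*\lambda=x^*$, and $w\in V$, with the following properties.*

a) *For every weight $\mu$, the point $B^*\mu$ is exact for $\mu$, $S_\mu(B^*\mu)=S$, and $\theta'_\mu(B^*\mu;\cdot)=\theta'_\lambda(x^*;\cdot)$.*

b) *For every $T\in L(X,V)$ with $T^*\lambda=x^*$,*
$$E_T(\lambda)=\Gamma(B-T)-w,\qquad(F-T)(S)=(B-T)(S)-w.$$

*Proof.* Apply Lemma 8 to the minorants
$$\langle x^*-A^*y^*,\cdot\rangle-(\lambda f)^*(x^*-A^*y^*)\le\lambda f,\qquad\langle y^*,\cdot\rangle-(\lambda g)^*(y^*)\le\lambda g.$$
Write the sum of the two resulting maps as $Bx+H(z-Ax)-w$. Then $B^*\lambda=x^*$, $H^*\lambda=y^*$ and $\lambda w=\theta_\lambda(x^*)$. On $\Omega$ we have
$$\Psi(x,z):=f(x)+g(z)-Bx-H(z-Ax)+w\in K,\qquad\lambda\Psi=\psi.$$
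For a weight $\mu$, the substitution of $H^*\mu+q$ for the dual variable in (1) gives
$$\theta_\mu(B^*\mu+u)-\mu w=\inf_q\sup_\Omega\{\langle u,x\rangle+\langle q,z-Ax\rangle-\mu\Psi(x,z)\}.\tag{5}$$
There are $0<\alpha\le\beta$ with $\alpha\lambda\le\mu\le\beta\lambda$ on $K$. For any such pair, comparison of (4) and (5) yields
$$\beta\,\omega(u/\beta)\le\theta_\mu(B^*\mu+u)-\mu w\le\alpha\,\omega(u/\alpha)\qquad(u\in X^*).\tag{6}$$

a) For $u=0$ we obtain $\theta_\mu(B^*\mu)=\mu w$. The infimum in (5) is then attained at $q=0$, because $\mu\Psi\ge0$. Moreover,
$$S_\mu(B^*\mu)=\{x\in\operatorname{dom}F:\Psi(x,Ax)=0\},$$
which does not depend on $\mu$. To compare the derivatives, replace $u$ by $tu$ in (6), divide by $t$, and let $t\downarrow0$.

b) The second formula holds because $\Psi(x,Ax)=0$ on $S$. Put $R=B-T$, so that $R^*\lambda=0$. For $v\in V$ put $r=v+w$, and let $\Delta(\mu)=\mu v+\theta_\mu(T^*\mu)$. Note that $\Delta(\lambda)=\lambda r$.

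Let $r\in\Gamma(R)$. Testing with $\pm\lambda$ gives $\lambda r=0$. The left inequality in (6) gives
$$\Delta(\mu)\ge\mu r+\beta\omega(-R^*\mu/\beta)\ge\mu r+\theta'_\lambda(x^*;-R^*\mu)\ge0.$$
So $v\in E_T(\lambda)$.

Conversely, let $v\in E_T(\lambda)$, so that $\lambda r=0$. Let $\nu\in V^*$, with $|\nu|\le c\lambda$ on $K$. For $0<t<1/c$, use the right inequality in (6) with $\mu=\lambda-t\nu$ and $\alpha=1-ct$:
$$0\le\Delta(\mu)\le-t\nu r+\alpha\,\omega(tR^*\nu/\alpha).$$
Dividing by $t$ and letting $t\downarrow0$ gives $\nu r\le\theta'_\lambda(x^*;R^*\nu)$. Hence $r\in\Gamma(R)$. $\square$

Any two closed hyperplanes through the origin of $V$ have a common complementary line, so they are isomorphic. Let $W$ be one of them.

**Theorem 10** (Stable Converse Duality Theorem). *Let $\dim V\ge2$, let $K$ have a weakly compact base, and let $f,g$ be admissible.*

*If $x^*$ is exact for $\lambda$, then $(C_W)$ holds at $(\lambda,x^*)$ if and only if converse duality holds at $\lambda$ for every $(P_T)$ with $T^*\lambda=x^*$.*

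*Moreover, the following statements are equivalent.*

a) *Converse duality is stable.*

b) *For some weight $\lambda$, condition $(C_W)$ holds at $(\lambda,x^*)$ for every $x^*$ that is exact for $\lambda$.*

c) *The same holds for every weight $\lambda$.*

*Proof.* By Lemmas 1 and 9 b), converse duality holds for $(P_T)$ at $\lambda$ if and only if $\Gamma(R)=R(S)$ for $R=B-T$. As $T$ ranges over the operators with $T^*\lambda=x^*$, the operator $R$ ranges over $L(X,\ker\lambda)$. By Lemma 3 a), $\Gamma(R)$ is the same whether the target space is $V$ or its closed subspace $\ker\lambda$. Lemma 3 c) now gives the first assertion.

Every $x^*$ has the form $T^*\lambda$, and non-exact points impose no requirement by Lemma 1. Hence a) and c) are equivalent. Clearly c) implies b).

Suppose b) holds for a weight $\mu$, and let $x^*$ be exact for another weight $\lambda$. By Lemma 9 a), $B^*\mu$ is exact for $\mu$, with the same solution set and the same directional derivative. So $(C_W)$ passes from $(\mu,B^*\mu)$ to $(\lambda,x^*)$. $\square$

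**Remark 1.** In the setting of Theorem 10, whenever [10, Theorem 4] applies to every $(P_T)$, condition b) holds. Example 12 shows that the converse is false. Necessity of $(C_W)$ is asserted only under perturbations. For one fixed problem, the exact criterion is $\Gamma(B-T)=(B-T)(S)$.

**Remark 2.** By [10, Theorem 5], the Breckner–Kolumbán dual has the same efficient values as $(D_T)$. The equivalence of a), b) and c) therefore holds for that dual too.

We next show that the assumption on the cone is necessary. The use of James's theorem to produce an unbounded base is known; compare [7].

**Proposition 11.** *Let $V$ be a Banach space and let $K$ be closed, with $K^{+0}\neq\emptyset$ and no weakly compact base. Take $X=\mathbb R$, $Y=\{0\}$ and $g=0$. There is a continuous $K$-convex function $f:\mathbb R\to V$ for which statement a) of Theorem 10 holds and statement c) fails.*

*Proof.* For a weight $\lambda$ put $Q_\lambda=\{k\in K:\lambda k=1\}$. Some $Q_\lambda$ is unbounded. Indeed, if $Q_{\lambda_0}$ is bounded, (F6) gives $\nu\in V^*$ whose infimum $\alpha$ on it is not attained. Then $\lambda=\nu-\alpha\lambda_0$ is a weight with infimum $0$ on $Q_{\lambda_0}$, so $Q_\lambda$ is unbounded.

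We choose a weight $\lambda$ and $k_n\in K\setminus\{0\}$ with $\sum\lambda k_n<\infty$, in one of two ways.

*Case 1: some $\nu_0\in K^+$ is unbounded on some $Q_\lambda$.* Choose $k_n$ with $\lambda k_n=2^{-n}$ and $\nu_0k_n\ge1$.

*Case 2: every $\nu\in K^+$ is bounded on every $Q_\mu$.* Take $\lambda$ and $q_n\in Q_\lambda$ with $\|q_n\|\to\infty$. Suppose that for every $s\in\ell^1$ there were $Js\in V$ with $\nu Js=\sum s_n\nu q_n$ for all $\nu\in K^+$. Since $K^+$ separates points, $J$ would be linear with closed graph, hence bounded. This contradicts $\|q_n\|\to\infty$. So $Js$ fails to exist for some $s\ge0$, necessarily of infinite support. Let $(k_n)$ list the nonzero terms $s_nq_n$.

In either case choose $0\le b_n\uparrow\infty$ with $\sum b_n\lambda k_n<\infty$, and define the locally finite sum
$$f(t)=\sum_n\max\{|t|-b_n,0\}\,k_n.$$
Put $x^*=\sum\lambda k_n$. The function $\lambda f(t)-x^*t$ is nonnegative for $t\le0$. For $t\ge0$ it equals $-\sum\min\{t,b_n\}\lambda k_n$, which decreases strictly to a finite limit. So $x^*$ is exact and $S_\lambda(x^*)=\emptyset$. Thus c) fails.

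Now let $Tt=tw$, and let $(\mu,0,v)$ be efficient for $(D_T)$. There are no gaps, since $Y=\{0\}$. Theorem 2, applied to $f-T$, gives
$$f(t_j)-t_jw+c_j\to v,\qquad c_j\in K,\qquad\mu c_j\to0.$$
Suppose $|t_j|\to\infty$. Along a subsequence, $(f(t_j)+c_j)/|t_j|\to w'$, where $w'=\pm w$. Also $\nu f(t_j)/|t_j|\to\sum\nu k_n$ for every $\nu\in K^+$. In Case 1 this is impossible for $\nu=\nu_0$. In Case 2 we have $\nu c_j\to0$, so $\nu w'=\sum\nu k_n$ for all $\nu\in K^+$, contrary to the choice of $(k_n)$.

Hence a subsequence of $(t_j)$ converges to some $t$. Along it, $c_j$ converges to some $c\in K$ with $\mu c=0$. Therefore $v=f(t)-tw$, and a) holds by Lemma 1. $\square$

## 5. The case when $V:=\mathbb R^m$

Every closed pointed convex cone $K\neq\{0\}$ in $\mathbb R^m$ has a compact base. For $m\ge2$, Theorem 10 applies with $W=\mathbb R^{m-1}$. If $X$ and $Y$ are also finite-dimensional, it needs no further assumption on the $K$-convex functions $f$ and $g$.

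**Remark 3.** Let $X,Y$ be normed, and suppose that $\operatorname{dist}(x_i,S)\to0$ along every minimizing sequence. By Lemma 3 a), $\Gamma(R)=\operatorname{cl}R(S)$ for all $R\in L(X,\mathbb R^k)$. So $(C_{\mathbb R^k})$ holds exactly when all these images are closed. This is the case if $S$ is compact, or is the sum of a compact set and a closed half-line.

The first example violates both hypotheses of [10, Theorem 4].

**Example 12.** Let $X=\mathbb R^3$, $Y=V=\mathbb R^2$, $K=\mathbb R^2_+$ and $Ax=(x_3,0)$. Put
$$f(x)=(x_1+x_3,\,-2\sqrt{x_1}-x_3)\quad\text{on }\{x_1>0,\ x_1x_2\ge1\},$$
$$g=(\gamma,\gamma),\qquad\gamma(z)=-2\sqrt{z_1z_2}\quad\text{on }\mathbb R^2_+.$$
Then $(0,0)\in\operatorname{cl}M\setminus M$.

The conjugate $\gamma^*$ is the indicator function of $\{q:q_1<0,\ q_1q_2\ge1\}$. For $\lambda=(\frac12,\frac12)$ it follows that $\theta_\lambda(x^*)$ is finite exactly when
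$$x_1^*<\tfrac12,\qquad x_2^*\le0,\qquad x_3^*<0,$$
and all these points are exact. In particular $\theta_\lambda(0)=+\infty$, whereas $p(\lambda)=-\frac12$. So this scalarization has a duality gap, and none of the regularity conditions of [10] holds.

At an exact point choose $y^*=(x_3^*,q_2)$ with $x_3^*q_2>1$. Then $\gamma(z)-\langle y^*,z\rangle\ge c\|z\|$ on $\mathbb R^2_+$ for some $c>0$. Along a minimizing sequence, therefore, $z$ and $x_3$ tend to $0$. The pairs $(x_1,x_2)$ form a minimizing sequence for
$$(\tfrac12-x_1^*)x_1-\sqrt{x_1}-x_2^*x_2\quad\text{on }\{x_1>0,\ x_1x_2\ge1\}.$$
If $x_2^*<0$, this function has compact sublevel sets. If $x_2^*=0$, the first coordinates converge to some $s>0$, and $S=\{s\}\times[1/s,\infty)\times\{0\}$.

By Remark 3 and Theorem 10, converse duality is stable. The conclusion is not vacuous for $T=0$: for $0<s<1$, the point $(s^2,-2s)$ is an efficient dual value with weight $(1,s)$.

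The second example shows that admissibility cannot be replaced by star-$K$ lower semicontinuity.

**Example 13.** Let $X=\ell^2\times\mathbb R$, $Y=\{0\}$, $g=0$, $V=\mathbb R^2$ and $K=\mathbb R^2_+$. On the closed convex set $Z=\{(u,t):\sum n^4u_n^2\le t\}$ put
$$\varphi(u)=\sum n^2u_n^2,\qquad\ell(u)=\sum nu_n,\qquad f=(\varphi+\ell,\ \varphi-\ell).$$
Both series converge uniformly on each compact set $Z\cap\{t\le c\}$. So $f$ is star-$K$ lower semicontinuous.

Take $\lambda=(\frac12,\frac12)$ and $x^*=(u^*,\tau)$. If $\tau>0$, then $\theta_\lambda(x^*)=+\infty$. If $\tau<0$, then $\lambda f-x^*$ has compact sublevel sets. If $\tau=0$, then on $Z$ this function equals $\sum n^2(u_n-\bar u_n)^2$ up to a constant, where $\bar u_n=u_n^*/(2n^2)$. In that case $S=\{\bar u\}\times[\|u^*\|^2/4,\infty)$, and minimizing sequences approach $S$ by Fatou's lemma. By Remark 3, condition b) of Theorem 10 holds.

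Define $u^N_n=1/(Nn)$ for $n\le N$ and $u^N_n=0$ otherwise. Then $\varphi(u^N)=1/N$ and $\ell(u^N)=1$. By Theorem 2, $(1,-1)\in E_0(\lambda)$. This is not a value of $f$, since $\varphi(u)=0$ forces $u=0$. So converse duality fails.

Finally, the dependence of Theorem 10 on the number of objectives cannot be removed.

**Theorem 14.** *For every $m\ge1$ there is a convex function $\varphi:\mathbb R^{m+1}\to\mathbb R$ with the following two properties.*

a) *Every linear perturbation of $\varphi$ that is bounded below attains its infimum.*

b) *Let $k\ge2$, let $K\ne\{0\}$ be a closed pointed convex cone in $\mathbb R^k$, and let $Y=\{0\}$ and $g=0$. Let $f:\mathbb R^{m+1}\to\mathbb R^k$ be $K$-convex, with $\lambda f=\varphi$ for some weight $\lambda$. Then converse duality is stable if and only if $k\le m$.*

*Proof.* Let $\Sigma\subseteq\mathbb R^m$ be the convex hull of the Euclidean balls
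$$\{u\in\operatorname{lin}(e_1,\dots,e_j):\|u-e_j\|\le1\},\qquad j=1,\dots,m.$$
This set is compact and contains $0$. The last nonzero coordinate of each of its nonzero points is positive, so $0$ is an extreme point. Conversely, every vector whose last nonzero coordinate is positive has a positive multiple in $\Sigma$. Hence every line through $0$ meets $\Sigma\setminus\{0\}$.

For $j\ge1$, the convex hull of $\{u\in\Sigma:\|u\|\ge1/j\}$ is compact and omits $0$. Choose an affine function $a_j$ that is nonpositive on it and satisfies $a_j(0)=j$. The set
$$Z=\{(u,t)\in\Sigma\times\mathbb R_+:t\ge a_j(u)\text{ for all }j\}$$
is closed and convex. Its projection onto $\mathbb R^m$ is $\Sigma\setminus\{0\}$, which is not closed.

On the other hand, $R(Z)$ is closed for every linear map $R$ into $\mathbb R^{m-1}$. If $R(0,1)\ne0$, then any sequence in $Z$ with bounded image is bounded, which gives closedness. Otherwise $R(u,t)=R_0u$, and the kernel of $R_0$ meets $\Sigma\setminus\{0\}$. Then $R(Z)=R_0(\Sigma)$ is compact.

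Writing $d$ for Euclidean distance functions, define
$$\varphi(u,t)=\max\{2d_\Sigma(u)^2,\ d_Z(u,t)^2\}.$$
We have $d_Z(u,t)\ge-t$. As $t\to\infty$, $d_Z(u,t)$ decreases to $d_\Sigma(u)$, uniformly on compact sets by Dini's theorem. Consider $x^*=(u^*,\tau)$, and let $S$ be the set of minimizers of $\varphi-x^*$.

If $\tau>0$, then $\varphi^*(x^*)=+\infty$. If $\tau<0$, then $\varphi-x^*$ is coercive.

Let $\tau=0$ and $u^*\ne0$. We have $\inf_t\varphi(u,t)=2d_\Sigma(u)^2$. The minimizers of $2d_\Sigma^2-u^*$ form a nonempty compact set. It is disjoint from $\Sigma$, because the gradient of $d_\Sigma^2$ vanishes on $\Sigma$. So there is $t_0$ such that $\varphi(u,t)=2d_\Sigma(u)^2$ for all $u$ in a compact neighbourhood of that set and all $t\ge t_0$. Truncating the last coordinate at $t_0$ turns a minimizing sequence into a bounded minimizing sequence. Hence $S$ is the sum of a nonempty compact set and $\{0\}\times\mathbb R_+$, and minimizing sequences approach $S$.

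If $x^*=0$, then $S=Z$, and minimizing sequences approach $S$ because $d_Z^2\le\varphi$.

This proves a). By Remark 3, $(C_{\mathbb R^{k-1}})$ holds for every $k\geq2$ at each exact point $x^*\ne0$. At $x^*=0$ it holds exactly when $k\le m$. Theorem 10 gives b). $\square$

**Remark 4.** Let $X=\mathbb R^n$ with $n\ge2$, and let $\lambda f,\lambda g$ be lower semicontinuous. Then the sets $S_\lambda(x^*)$ are closed, and linear maps of rank $n$ preserve their closedness. So the conditions $(C_{\mathbb R^{k-1}})$ coincide for all $k\ge n$. Theorem 14 with $m=n-1$ shows that this threshold is exact.

## References

[1] Attouch, H., Brézis, H., *Duality for the sum of convex functions in general Banach spaces*, in: Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, 125-133.

[2] Belousov, E.G., Klatte, D., *A Frank–Wolfe type theorem for convex polynomial programs*, Computational Optimization and Applications, **22**(2002), 37-48.

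[3] Borwein, J.M., *Continuity and differentiability properties of convex operators*, Proceedings of the London Mathematical Society (3), **44**(1982), 420-444.

[4] Boţ, R.I., Grad, S.-M., Wanka, G., *Duality in Vector Optimization*, Springer, Berlin, 2009.

[5] Boţ, R.I., Grad, S.-M., Wanka, G., *Classical linear vector optimization duality revisited*, arXiv:1005.1151.

[6] Breckner, W.W., Kolumbán, I., *Dualität bei Optimierungsaufgaben in topologischen Vektorräumen*, Mathematica, **10(33)**(1968), 229-244.

[7] Casini, E., Miglierina, E., *Cones with bounded and unbounded bases and reflexivity*, Nonlinear Analysis, **72**(2010), 2356-2366.

[8] Dinh, N., Long, D.H., *A perturbation approach to vector optimization problems: Lagrange and Fenchel-Lagrange duality*, arXiv:2105.14312.

[9] Fan, K., *Minimax theorems*, Proceedings of the National Academy of Sciences USA, **39**(1953), 42-47.

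[10] Grad, A., *Strong and converse Fenchel duality for vector optimization problems in locally convex spaces*, Studia Universitatis Babeş-Bolyai Mathematica, **54**(2009).

[11] Jahn, J., *Duality in vector optimization*, Mathematical Programming, **25**(1983), 343-353.

[12] Jahn, J., *Vector Optimization: Theory, Applications, and Extensions*, Springer, Berlin, 2004.

[13] James, R.C., *Weakly compact sets*, Transactions of the American Mathematical Society, **113**(1964), 129-140.

[14] Klee, V., *Asymptotes and projections of convex sets*, Mathematica Scandinavica, **8**(1960), 356-362.

[15] Li, C., Fang, D., López, G., López, M.A., *Stable and total Fenchel duality for convex optimization problems in locally convex spaces*, SIAM Journal on Optimization, **20**(2009), 1032-1051.

[16] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] Zălinescu, C., *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.

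[18] Zowe, J., *Subdifferentiability of convex functions with values in an ordered vector space*, Mathematica Scandinavica, **34**(1974), 69-83.
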